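# A Short Proof of Bootstrap Validity for the Large-scale Generalized Functional Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Xue and Zhang (2026) justifies a multiplier bootstrap confidence region for a group of regression curves among very many functional predictors. We give a short, self-contained proof. Their conditions alone suffice when the penalized estimator is a global minimizer. The proof also covers every local minimizer if the constraint radius is at most $n^{1/18}$, or if the scores satisfy a moment condition implied by joint sub-Gaussianity. Some such addition is necessary: a logistic model meeting all of their conditions has a local minimizer for which the coverage tends to zero.

*Key words and phrases:* Lindeberg's method, local minimizers, multiplier bootstrap, nonconvex penalty, random rounding.

## 1. Introduction

Generalized functional linear models link a possibly discrete response to random curves (Müller and Stadtmüller, 2005). Tests allowing many curves were developed by Xue and Yao (2021) for linear models and by Jin and Jiang (2024) for generalized ones. Xue and Zhang (2026), cited below as XZ, observe independent pairs $(X_i,Y_i)$, $i\le n$, with conditional density

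$$\exp\Big\{\frac{y\delta_i-b(\delta_i)}{a_i}+c_i(y)\Big\},\qquad \delta_i=\alpha_0+\sum_{j=1}^{p}\int X_{ij}(t)\beta_j(t)\,dt. \tag{1.1}$$

The $X_i$ are centered and identically distributed, $\alpha_0$ is fixed, and the dispersions $a_i>0$ are bounded. Only $\beta_1,\dots,\beta_q$ are nonzero, where $q\ge1$. The errors are $\epsilon_i=Y_i-b'(\delta_i)$.

The main theorem of XZ, their Theorem 2, says that a multiplier bootstrap approximates the law of a maximum of decorrelated scores, in the sense of Ning and Liu (2017). The scores depend on a solution of a possibly nonconvex program, and the estimation theorem of XZ admits any local minimizer of that program. The distinction between global and local minimizers turns out to matter.

- For global minimizers, we prove the main theorem with no added assumption.
- For arbitrary local minimizers, we prove it under either of the two additions named in the abstract. The first includes the radius that XZ recommend.
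- For arbitrary local minimizers with no addition, the statement is false. The reason is that XZ assume sub-Gaussianity only coordinate by coordinate.

The usual route to such a theorem first establishes restricted strong convexity by truncation and peeling (Negahban et al., 2012; Loh and Wainwright, 2015). It then applies the high-dimensional central limit and Gaussian comparison theorems of Chernozhukov et al. (2013). We need none of these results, for three reasons.

First, once the estimation error lies in a cone, its rate follows from one scalar inequality and an entrywise bound on the Gram matrix. Second, the cone condition has a direct proof, by random rounding for global minimizers and by the first-order condition for local ones. Third, the growth conditions leave enough room for one crude Lindeberg bound to treat both the statistic and its bootstrap version. The only outside inputs are the four standard inequalities listed in Appendix C.1. XZ place their proofs in an online supplement, which we have not examined, and we know of no other proof.

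The individual devices have precedents. The first-order argument follows Loh and Wainwright (2015), and cone conditions for global minimizers with concave penalties are studied by Zhang and Zhang (2012). Random discretization of a penalized likelihood is used by Barron et al. (2008). Contraction on the $\ell_1$ ball appears in van de Geer (2008), and condition (E3) below is of the small-ball type of Lecué and Mendelson (2017). Lemma 2 is the lasso argument of Bickel et al. (2009). Lemma 3 follows Chatterjee (2006) and Lemma 2.3 of Chernozhukov et al. (2013).

Section 2 gives the estimation bound, Section 3 the main theorem, and Section 4 the counterexample. Appendices A and B state the conditions of XZ, and Appendix C contains the proofs.

## 2. Group penalized estimation

Fix an orthonormal basis $\{\phi_k\}$. Put $\theta_{ijk}=\int X_{ij}\phi_k$, $\omega_{jk}=\mathbb E\theta_{ijk}^2>0$ and $\eta_{jk}=\int\beta_j\phi_k$. For a truncation level $s$, let $G_i$ and $\eta$ collect the $ps$ scores and coefficients with $k\le s$, and let $\Lambda=\operatorname{diag}(\omega_{jk})_{j\le p,k\le s}$. We work in the standardized coordinates

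$$z_i=(1,G_i'\Lambda^{-1/2})',\qquad \gamma=(\alpha_0,\eta'\Lambda^{1/2})',\qquad \delta_i^*=z_i'\gamma .$$

Write $P_n$ for the average over $i$, and $\|U\|_n^2=P_nU^2$. A vector $v\in\mathbb R^{1+ps}$ has an intercept $v_0$ and blocks $v_1,\dots,v_p$. Put $|v|_j=\|z_{(j)}'v_j\|_n$, where $z_{(j)}$ is the matching block of $z$. The program (2.5) of XZ minimizes

$$Q(v)=\mathcal L(v)+\sum_{j=1}^p\pi(|v|_j),\qquad \mathcal L(v)=P_n\{b(z'v)-Yz'v\},\qquad \pi(t)=\rho_\lambda(n^{-1/18}t), \tag{2.1}$$

over the convex set $|v_0|+\|\Lambda^{-1/2}(v_1',\dots,v_p')'\|_1\le B$, which is assumed to contain $\gamma$. Let $\hat\gamma=(\hat\alpha_0,\hat\eta'\Lambda^{1/2})'$ be a measurable choice of one of the following.

- **(E1)** A global minimizer.
- **(E2)** Any local minimizer, when $B\le n^{1/18}$.
- **(E3)** Any local minimizer, when $\mathbb E|z_i'v|\ge c\|v\|_2$ for all $v$ and some constant $c>0$.

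For convex penalties, (E1) covers every local minimizer. The choice $B\asymp q$ recommended by XZ falls under (E2). By (A3) and Hölder's inequality, the condition in (E3) holds if $\mathbb E(z_i'v)^4\le C\|v\|_2^4$ for all $v$. In particular, it holds when $z_i$ is a sub-Gaussian vector.

With $L_0$ the constant in (B4), put

$$L=\log(nps),\qquad M=q\log^{1/2}(nqs),\qquad \nu=(L/n)^{1/2},\qquad \tau=L_0\lambda n^{-1/18}.$$

**Theorem 1.** *Assume (A1)–(A5), (B1)–(B5) and one of (E1)–(E3). There is a constant $C$ such that, with probability tending to one,*

$$\|\hat\gamma-\gamma\|_2\le e^{CM}\tau,\qquad \|\hat\gamma-\gamma\|_1\le e^{CM}s^{1/2}\tau .$$

Theorem 1 of XZ has powers of $q$ in place of $e^{CM}$. We do not claim that sharper form, and the main theorem does not need it.

## 3. Inference on a general hypothesis

Let $\mathcal H\subseteq\{1,\dots,p\}$ be nonempty and let $m=|\mathcal H|s$. Split $G_i$ into $E_i$, the blocks in $\mathcal H$, and $F_i$, the remaining blocks. A tilde denotes division of each score by $\omega_{jk}^{1/2}$. A breve denotes division by $\hat\omega_{jk}^{1/2}$, where $\hat\omega_{jk}=n^{-1}\sum_i\theta_{ijk}^2$, and $\hat\Lambda=\operatorname{diag}(\hat\omega_{jk})$. For $l\le m$, define

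$$w_l=(\mathbb EF_iF_i')^{-1}\mathbb EF_i\tilde E_{il},\qquad \hat w_l\in\arg\min_w\Big\{\tfrac12\|\breve E_{\cdot l}-F'w\|_n^2+\lambda^*\|\hat\Lambda_{\mathcal H^c}^{1/2}w\|_1\Big\}.$$

Put $u_{il}=w_l'F_i-\tilde E_{il}$, $\hat u_{il}=\hat w_l'F_i-\breve E_{il}$ and $\rho=\max(1,\max_l\|w_l\|_0)$. The score at the true curves and its bootstrap version are

$$\hat T=n^{1/2}P_n\,\hat u\{Y-b'(\hat\alpha_0+E'\eta_{\mathcal H}+F'\hat\eta_{\mathcal H^c})\},\qquad \hat T_e=n^{1/2}P_n\,e\,\hat u\{Y-b'(z'\hat\gamma)\}.$$

Here the $e_i$ are i.i.d. $N(0,1)$ and independent of the data. Let $\mathbb P_e$ denote probability given the data, and let $c_B(\alpha)=\inf\{t:\mathbb P_e(\|\hat T_e\|_\infty\le t)\ge1-\alpha\}$.

**Theorem 2.** *Assume (A1)–(A5), (B1)–(B5) and one of (E1)–(E3). Then*

$$\sup_{t\ge0}\big|\mathbb P(\|\hat T\|_\infty\le t)-\mathbb P_e(\|\hat T_e\|_\infty\le t)\big|\to0\quad\text{in probability},$$

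*and*

$$\sup_{\alpha\in(0,1)}\big|\mathbb P\{\|\hat T\|_\infty\le c_B(\alpha)\}-(1-\alpha)\big|\to0 .$$

## 4. A spurious local minimizer

The next result shows that (E1)–(E3) cannot be replaced by "any local minimizer". It plays no part in the proof of Theorem 2.

**Theorem 3.** *There is a sequence of logistic models, with the SCAD penalty, that satisfies (A1)–(A5) and (B1)–(B5) and has the following property. With probability tending to one, (2.1) has a local minimizer for which $\|\hat T\|_\infty\ge cn^{0.21}$, while $c_B(\alpha)=O(\log^{1/2}n)$ for each fixed $\alpha$. For this minimizer, the coverage probability tends to zero.*

In the example, many null predictors together imitate the true predictor, except on a rare event where the logistic loss grows only linearly. Their coefficients lie where SCAD is flat, and the kink at zero keeps the true predictor from taking over.

## Appendix A. Assumptions on the model

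Write $x_n\ll y_n$ if $e^{cM}x_n/y_n\to0$ for every $c>0$. The following are the conditions of XZ in this notation, with their smoothness exponent $\delta$ renamed $\kappa$. The model may vary with $n$, but the constants may not.

**(A1)** For all $K>0$ and $t,t_1,t_2\in[-K,K]$, we have $e^{-K}/4\le b''(t)\le e^K$ and $|b''(t_1)-b''(t_2)|\le e^{3K}|t_1-t_2|$.

**(A2.1)** Each $\omega_{jk}^{-1/2}\theta_{ijk}$, $k\ge1$, and each $w_l'F_i$ is centered and sub-Gaussian, with a common variance proxy.

**(A2.2)** With $\bar F_i=(1,\tilde F_i')'$, and with probability tending to one,
$$\max_l\|P_n\bar Fu_{\cdot l}\,b''(\delta^*)\|_\infty\le C\max_ib''(\delta_i^*)\,\max_l\|P_n\bar Fu_{\cdot l}\|_\infty .$$

**(A2.3)** Given $X_i$, the error $\epsilon_i$ is sub-Gaussian or sub-exponential with variance proxy $C\{1+\operatorname{var}(\epsilon_i|X_i)\}$. We use only the consequence $\mathbb E[\exp(c|\epsilon_i|/\{1+\operatorname{var}(\epsilon_i|X_i)\})\mid X_i]\le2$.

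**(A2.4)** The errors are independent, and $\min_ln^{-1}\sum_i\mathbb E(u_{il}^2\epsilon_i^2)\ge c>0$.

**(A3)** We have $\sup_{j,k}\omega_{jk}\le C$ and $\max_{j\le q}\sum_k\eta_{jk}^2k^{2\kappa}\le C$. The eigenvalues of $\Sigma=\mathbb Ez_iz_i'$ lie in $[C^{-1},C]$.

**(A4)** We have $L^{12}\ll n$, $\;s^2L^6\ll n$, $\;sB^2L^2\ll n$ and $nL\ll s^{2\kappa-1}$.

**(A5.1)** We have $\tau^2\max(sL^2,\rho L^2,L^3,n^{1/2}L)\ll1$ and $\tau B\to0$.

**(A5.2)** We have $\max(sL^2/n,\,s^{2-2\kappa})\ll\tau^2$.

**(A5.3)** We have $K_1\nu\le\lambda^*\le K_2\nu$, for sufficiently large constants $K_1<K_2$.

**(A5.4)** We have $\rho^2L^4\ll n$.

## Appendix B. Assumptions on the penalty

- **(B1)** $\rho_\lambda$ is even and $\rho_\lambda(0)=0$.
- **(B2)** $\rho_\lambda$ is nondecreasing on $[0,\infty)$.
- **(B3)** $\rho_\lambda(t)/t$ is nonincreasing on $(0,\infty)$.
- **(B4)** $\rho_\lambda$ is differentiable away from zero and subdifferentiable at zero, with $\rho_\lambda'(0+)=L_0\lambda$.
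- **(B5)** $\rho_\lambda(t)+\mu t^2/2$ is convex for some constant $\mu>0$.

By (B3), $\pi$ is subadditive and $\pi'(t)\le\pi(t)/t\le\tau$. Together with (B2) and (B5), this gives, for $t>0$ and large $n$,

$$\max(0,\tau-\mu n^{-1/9}t)\le\pi'(t)\le\tau,\qquad \pi(t)\ge\tfrac12\tau\min(t,\tau). \tag{B.1}$$

## Appendix C. Proofs

### C.1 Notation and standard inequalities

The constants $c,C>0$ may change from line to line. Random inequalities hold with probability tending to one. We write $U\preceq U^*$ if $U\le e^{CM}U^*$ in this sense, for some $C$. The factor $e^{CM}$ absorbs powers of $q$ and $\log n$, and all $O_P(1)$ terms.

By (A4), $M=o(\log n)$. Hence $q^2\le M$ for large $n$, and $n^{-c}\ll1$ for every $c>0$. By (A4) and (A5),

$$(s+\rho)\nu\ll1,\qquad BLn^{-1/2}\ll1,\qquad L(s/n)^{1/2}\ll\tau .$$

We use four standard inequalities. In them, the $U_i$ are independent and the $\varepsilon_i$ are independent random signs.

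**(T1) Bernstein's inequality** (Vershynin, 2018, Chapter 2). If each $U_i$ is a product of two uniformly sub-Gaussian variables, then $\mathbb P\{|P_n(U-\mathbb EU)|>t\}\le2e^{-cn\min(t,t^2)}$.

**(T2) The maximal inequality**, from symmetrization and Hoeffding's lemma. For $U_i\in\mathbb R^d$,
$$\mathbb E\|P_n(U-\mathbb EU)\|_\infty\le\{8n^{-1}\log(2d)\max_i\mathbb E\|U_i\|_\infty^2\}^{1/2}.$$

**(T3) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The variable $\Gamma=\sup_{\|v\|_1\le1}\big|P_n|z'v|-\mathbb E|z'v|\big|$ satisfies $\mathbb E\Gamma\le4\,\mathbb E\|P_n\varepsilon z\|_\infty$.

**(T4) Nazarov's inequality** (Nazarov, 2003; Chernozhukov et al., 2017, Theorem 1). Let $Z\in\mathbb R^d$ be centered Gaussian with all variances at least $\sigma^2>0$. For $y\in\mathbb R^d$ and $t>0$,
$$\mathbb P(Z\le y+t)-\mathbb P(Z\le y)\le t\{(2\log d)^{1/2}+2\}/\sigma .$$

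### C.2 Three lemmas

The lemmas use only (A1)–(A5). Put $\xi_i=u_i\epsilon_i$, $S=n^{1/2}P_n\xi$ and $V=\operatorname{cov}(S)$.

**Lemma 1.** *We have $\mathbb E\xi_{il}^2\le e^{CM}$ and $\mathbb E\|\xi_i\|_\infty^4\le e^{CM}L^2$. Moreover:*

1. $\max_i(\|z_i\|_\infty+\|u_i\|_\infty)\le CL^{1/2}$, $\;\max_l\|u_{\cdot l}\|_n\le C$, *and* $\|P_nzz'-\Sigma\|_{\max}+\max_l\|P_n\bar Fu_{\cdot l}\|_\infty\le C\nu$.
2. $\max_i(|\delta_i|+|\delta_i^*|)\le CM$, $\;\max_i|\epsilon_i|\preceq1$, *and* $\max_i|\delta_i-\delta_i^*|\preceq s^{1/2-\kappa}\ll(nL)^{-1/2}$.
3. $\|P_nz\epsilon\|_\infty+\|P_n\xi\|_\infty+\Gamma\preceq Ln^{-1/2}$ *and* $\|P_n\xi\xi'-V\|_{\max}\preceq L^{3/2}n^{-1/2}$.

*Proof.* Part 1 follows from (A2.1), (T1) and union bounds, since $\mathbb E\bar F_iu_{il}=0$.

By (A4), $\kappa>1/2$. By (A3) and Cauchy–Schwarz, $\sum_k|\eta_{jk}|\le C$ and $\sum_{k>s}|\eta_{jk}|\le Cs^{1/2-\kappa}$. The triangle inequality then bounds the sub-Gaussian norms of $\delta_i$ and $\delta_i-\delta_i^*$ by $Cq$ and $Cqs^{1/2-\kappa}$. Since $\operatorname{var}(\epsilon_i|X_i)=a_ib''(\delta_i)\le Ce^{|\delta_i|}$, part 2 follows from (A2.3) and union bounds.

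The same facts give $\mathbb E\epsilon_i^8\le C\,\mathbb Ee^{8|\delta_i|}\le e^{CM}$, because $q^2\le M$. Also $\mathbb E(\|z_i\|_\infty+\|u_i\|_\infty)^8\le CL^4$. Cauchy–Schwarz now gives the moment bounds, and (T2), (T3) and Markov's inequality give part 3. ∎

By part 1, for all $v$,

$$c\|v\|_2^2-C\nu\|v\|_1^2\le\|z'v\|_n^2\le C\|v\|_2^2+C\nu\|v\|_1^2. \tag{C.1}$$

Since $s\nu\to0$, it follows that $|v|_j\asymp\|v_j\|_2$ uniformly in $j$ and $v$.

**Lemma 2.** *We have $\max_l\|\hat u_{\cdot l}-u_{\cdot l}\|_n\le C\rho^{1/2}\nu$ and $\|P_n(\hat u-u)\epsilon\|_\infty\preceq\rho L^{3/2}/n$.*

*Proof.* By Lemma 1, the ratios $(\hat\omega_{jk}/\omega_{jk})^{1/2}$ are uniformly $1+O(\nu)$. Let $\hat\sigma_l$ be the ratio belonging to $E_{\cdot l}$, and put $h=\Lambda_{\mathcal H^c}^{1/2}(\hat w_l-w_l/\hat\sigma_l)$. Then

$$\hat u_{\cdot l}=u_{\cdot l}/\hat\sigma_l+\tilde F'h .$$

Compare the lasso objective at $\hat w_l$ and at $w_l/\hat\sigma_l$, and let $J$ be the support of $w_l$. This gives

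$$\tfrac12\|\tilde F'h\|_n^2\le C\nu\|h\|_1+\lambda^*\big(2\|h_J\|_1-\tfrac12\|h_{J^c}\|_1\big).$$

By (A5.3), $C\nu\le\lambda^*/4$. Therefore

$$\tfrac12\|\tilde F'h\|_n^2+\tfrac14\lambda^*\|h\|_1\le3\lambda^*\rho^{1/2}\|h\|_2 .$$

In particular $\|h\|_1\le12\rho^{1/2}\|h\|_2$, so (C.1) and $\rho\nu\to0$ give $\|h\|_2\le C\|\tilde F'h\|_n$. Hence $\|\tilde F'h\|_n\le C\rho^{1/2}\nu$ and $\|h\|_1\le C\rho\nu$, uniformly in $l$. Both claims now follow from Lemma 1. ∎

**Lemma 3.** *Let $Z_W\sim N(0,W)$ in $\mathbb R^m$, $\Psi(t)=\mathbb P(\|Z_V\|_\infty\le t)$ and $\varepsilon=e^{-M}L^{-1/2}$. Then $\Psi$ is continuous and, uniformly in $t$ and $W$,*

$$\Psi(t+\varepsilon)-\Psi(t)=o(1),\qquad \mathbb P(\|S\|_\infty\le t)-\Psi(t)=o(1),$$
$$|\mathbb P(\|Z_W\|_\infty\le t)-\Psi(t)|\le o(1)+Ce^{2M}L^3\|W-V\|_{\max}.$$

*Proof.* By (A2.4) and (T4), applied to $(Z_V,-Z_V)$, the function $\Psi$ is $CL^{1/2}$-Lipschitz. This proves continuity and the first estimate.

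Put $\vartheta=2L/\varepsilon=2e^ML^{3/2}$, and define

$$H(x)=2e^{-\vartheta t}\sum_{l\le m}\cosh(\vartheta x_l),\qquad \varphi=e^{-H}.$$

If $\|x\|_\infty\le t-\varepsilon$, then $H\le2/n$. If $\|x\|_\infty>t+\varepsilon$, then $H\ge n$. Thus

$$1\{\|x\|_\infty\le t-\varepsilon\}-2/n\le\varphi(x)\le1\{\|x\|_\infty\le t+\varepsilon\}+2/n. \tag{C.2}$$

The absolute values of the $r$th partial derivatives of $H$ sum to at most $\vartheta^rH$. For $r=2,3$, those of $\varphi$ therefore sum to at most $\vartheta^r(H+3H^2+H^3)e^{-H}\le C\vartheta^r$.

Let $U_1,\dots,U_k,U_1^*,\dots,U_k^*$ be independent and centered. Replace $U_i$ by $U_i^*$ one at a time, and expand to third order. This bounds $|\mathbb E\varphi(k^{-1/2}\sum U_i)-\mathbb E\varphi(k^{-1/2}\sum U_i^*)|$ by

$$C\max_i\big\{\vartheta^2\|\operatorname{cov}U_i-\operatorname{cov}U_i^*\|_{\max}+\vartheta^3k^{-1/2}\,\mathbb E(\|U_i\|_\infty^3+\|U_i^*\|_\infty^3)\big\}.$$

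We apply this twice. First take $k=n$, $U_i=\xi_i$, and $U_i^*$ Gaussian with the same covariance. By Lemma 1, the bound is at most $e^{CM}L^6n^{-1/2}$, which tends to zero by (A4). Next take copies of $Z_W$ and $Z_V$, and let $k\to\infty$. The bound becomes $C\vartheta^2\|W-V\|_{\max}$. Using (C.2) at $t\pm\varepsilon$, together with the first estimate, completes the proof. ∎

### C.3 Proof of Theorem 1

Put $\Delta=\hat\gamma-\gamma$, $D=z'\Delta$, $x=\|\Delta\|_2$ and $N=\sum_{j=0}^p|\Delta|_j$. Then $\|\Delta\|_1\le Cs^{1/2}N$, and feasibility with (A3) gives $\|\Delta\|_1\le CB$.

**Step 1: two basic inequalities.** Let $\mathcal C=P_n[\{b'(\delta^*+D)-b'(\delta^*)\}D]$. By (A1) and Lemma 1, its $i$th summand is at least $e^{-CM}D_i^2/(1+|D_i|)$. Put $A=P_n|D|$. Bounding $|D_i|$ by $CL^{1/2}\|\Delta\|_1$, or using Jensen's inequality, gives respectively

$$\|D\|_n^2\preceq(1+L^{1/2}\|\Delta\|_1)\,\mathcal C,\qquad A^2\preceq(1+A)\,\mathcal C. \tag{C.3}$$

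By Lemma 1, $g=\|P_nz\{Y-b'(\delta^*)\}\|_\infty\preceq Ln^{-1/2}$. Hence $g\|\Delta\|_1\le\tau N/2$.

At a local minimizer, $Q$ does not initially decrease along the segment from $\hat\gamma$ to $\gamma$. Since $\pi$ is $\tau$-Lipschitz and $\gamma_j=0$ for $j>q$, this gives

$$\mathcal C+\sum_{j>q}\pi'(|\Delta|_j)|\Delta|_j\le g\|\Delta\|_1+C\tau q^{1/2}x. \tag{C.4}$$

The sum is nonnegative, with zero blocks contributing zero.

**Step 2: the cone condition.** We show that

$$N\le Cq(x+\tau). \tag{C.5}$$

*Cases (E2) and (E3).* Insert (B.1) in (C.4), and add $\tau\sum_{j=0}^q|\Delta|_j$ to both sides. This gives

$$\mathcal C+\tau N/2\le C\tau q^{1/2}x+Cn^{-1/9}x^2 .$$

It is enough to show that $x^2\preceq n^{1/10}(\mathcal C+\tau N)$, since the last term is then absorbed on the left.

Under (E2), inequalities (C.1) and (C.3) give $x^2\preceq(1+L^{1/2}B)\mathcal C+B\nu s^{1/2}N$. This suffices, because $B\le n^{1/18}$, $L^{1/2}\le n^{1/24}$ and $\nu s^{1/2}\le\tau$.

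Under (E3), homogeneity gives $cx\le A+\Gamma\|\Delta\|_1$, and $\Gamma B\to0$ in probability. By (C.3) and (C.4),

$$A^2\preceq(BLn^{-1/2}+\tau)(1+A)^2 .$$

The first factor is $\ll1$, so $A\le1$. Then $x^2\preceq\mathcal C+(\Gamma B)(\Gamma s^{1/2})N\preceq\mathcal C+\tau N$.

*Case (E1).* Consider the convex function $f_i(t)=b(\delta_i+t)-b(\delta_i)-Y_it$. By (1.1), $e^{-f_i(t)/a_i}$ is a likelihood ratio. With $\bar a=\max_ia_i$, Jensen's inequality therefore gives $\mathbb E\{e^{-f_i(t)/\bar a}\mid X_i\}\le1$.

Consider the grid of $v\in n^{-1/2}\mathbb Z^{1+ps}$ with $\|v\|_\infty\le n^{1/2}$. At most $e^{2kL}$ of its points have $k$ nonzero entries. By Markov's inequality given the predictors, and a union bound,

$$P_nf(z'v/2)\ge-3\bar aL\|v\|_0/n\quad\text{for all grid points }v. \tag{C.6}$$

Fix the data. Round the entries of $\Delta$ to adjacent grid values, independently and without bias, and call the result $v$. With $K=\sum_k\min(n^{1/2}|\Delta_k|,1)$, summed over all coordinates, we have $\mathbb E_v\|v\|_0\le K$.

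The error $R_i=z_i'(v-\Delta)$ is a sum of independent centered terms bounded by $C\nu\le1$. Its variance satisfies $\sigma_i^2\le CLK/n\le CLBn^{-1/2}\le1$, so $\mathbb E_ve^{\pm R_i}\le e^{\sigma_i^2}$. With $r_i=\delta_i^*-\delta_i$, convexity gives

$$f_i(r_i+D_i)-f_i(r_i)\ge2f_i(z_i'v/2)-\{f_i(R_i-r_i)+f_i(r_i)\}. \tag{C.7}$$

By (A1), $f_i(t)\le-\epsilon_it+2e^{|\delta_i|}(\cosh t-1)$. The linear terms in the braces cancel under $\mathbb E_v$. The mean of the braces is therefore at most $e^{CM}(\sigma_i^2+r_i^2)\preceq(LK+1)/n$.

Average (C.7) over $i$ and $v$, and use (C.6). Since $K\le C\sum_{j=0}^p\min\{(ns)^{1/2}|\Delta|_j,s\}$, we obtain

$$\mathcal L(\gamma)-\mathcal L(\hat\gamma)\le e^{CM}\frac{LK+1}n\le\frac12\sum_{j=0}^p\pi(|\Delta|_j)+\pi(\tau).$$

The last step uses $L(s/n)^{1/2}\ll\tau$ and (B.1).

By global optimality and subadditivity, the left side is at least $\sum_{j>q}\pi(|\Delta|_j)-\sum_{j=1}^q\pi(|\Delta|_j)$. Put $t=\max(\tau,\max_j|\Delta|_j)$. Since $\pi(y)/y$ is nonincreasing,

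$$\frac{N\pi(t)}t\le\sum_{j=0}^p\pi(|\Delta|_j)\le4\sum_{j=0}^q\pi(|\Delta|_j)+2\pi(\tau)\le(4q+6)\pi(t).$$

This proves (C.5).

**Step 3: the rate.** By (C.5), $\|\Delta\|_1\preceq s^{1/2}(x+\tau)$, so it remains to show $x\preceq\tau$. Suppose that $x>\tau$. Since $s\nu\ll1$, inequality (C.1) gives $x\le C\|D\|_n$. Inequalities (C.4) and (C.5) give $\mathcal C\preceq\tau x$. Hence, by (C.3),

$$x\preceq\tau\{1+(sL)^{1/2}x\}.$$

By (A5.1), $\tau(sL)^{1/2}\ll1$, so $x\preceq\tau$. ∎

### C.4 Proof of Theorem 2

Let $\Delta^\circ$ be $\Delta$ with its blocks in $\mathcal H$ set to zero, and let $D^\circ=z'\Delta^\circ$. By Theorem 1, (C.1) and Lemma 1,

$$\|D\|_n+\|D^\circ\|_n\preceq\tau,\qquad \max_i(|D_i|+|D_i^\circ|)\preceq\tau(sL)^{1/2}\ll1 .$$

Thus all arguments of $b$ below lie in $[-CM,CM]$, where (A1) applies.

**Step 1: the statistic.** Put $R=b'(\delta^*+D^\circ)-b'(\delta)$ and $\tilde R=R-b''(\delta^*)D^\circ$. Then $\|R\|_n\preceq\tau$ and $|\tilde R_i|\preceq(D_i^\circ)^2+s^{1/2-\kappa}$, uniformly in $i$.

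Since $\hat T=n^{1/2}P_n\hat u(\epsilon-R)$, the difference $\hat T-S$ consists of four terms:

$$\begin{aligned}
n^{1/2}\|P_n(\hat u-u)\epsilon\|_\infty&\preceq\rho L^{3/2}n^{-1/2}&&\text{by Lemma 2},\\
n^{1/2}\|P_n(\hat u-u)R\|_\infty&\preceq(\rho L)^{1/2}\tau&&\text{by Lemma 2 and Cauchy–Schwarz},\\
n^{1/2}\|P_nu\,b''(\delta^*)D^\circ\|_\infty&\preceq(sL)^{1/2}\tau&&\text{by (A2.2), Lemma 1 and Theorem 1},\\
n^{1/2}\|P_nu\tilde R\|_\infty&\preceq(nL)^{1/2}\tau^2+n^{1/2}s^{1/2-\kappa}&&\text{by Lemma 1}.
\end{aligned}$$

Each bound is $\ll L^{-1/2}$, by (A4), (A5.1) and (A5.4). So $\|\hat T-S\|_\infty\le\varepsilon$, and Lemma 3 gives

$$\sup_t|\mathbb P(\|\hat T\|_\infty\le t)-\Psi(t)|\to0. \tag{C.8}$$

**Step 2: the bootstrap.** Put $\hat\epsilon=Y-b'(\delta^*+D)$ and $\hat\xi=\hat u\hat\epsilon$. Given the data, $\hat T_e\sim N(0,\hat V)$ with $\hat V=P_n\hat\xi\hat\xi'$.

We have $\|\hat\epsilon-\epsilon\|_n\preceq\tau$ and $\max_i|\hat\epsilon_i|\preceq1$. By Lemmas 1 and 2, (A5.1) and (A5.4),

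$$\max_l\|\hat\xi_{\cdot l}-\xi_{\cdot l}\|_n\preceq\rho^{1/2}\nu+L^{1/2}\tau\ll n^{-1/4}.$$

Also $\max_l\|\xi_{\cdot l}\|_n\preceq1$. Cauchy–Schwarz and Lemma 1 then give $\|\hat V-V\|_{\max}\preceq n^{-1/4}\ll L^{-3}$. By Lemma 3,

$$\sup_t|\mathbb P_e(\|\hat T_e\|_\infty\le t)-\Psi(t)|\to0\quad\text{in probability}. \tag{C.9}$$

Together, (C.8) and (C.9) prove the first assertion.

**Step 3: coverage.** Choose $d_n\to0$ that bounds the supremum in (C.8), and bounds the one in (C.9) outside an event of probability $d_n$. Outside that event, continuity of $\Psi$ gives $|\Psi(c_B(\alpha))-(1-\alpha)|\le d_n$ for all $\alpha$.

By (C.8), the law of $\Psi(\|\hat T\|_\infty)$ is within $d_n$ of uniform in Kolmogorov distance. Since $\Psi$ is monotone, the coverage error is at most $3d_n$ for every $\alpha$. ∎

### C.5 Proof of Theorem 3

**Step 1: the model.** Take $b(t)=\log(1+e^t)$, $q=1$, $\alpha_0=0$, $\beta_1=t_0\phi_1$ and $\mathcal H=\{2\}$. Choose $\lambda^*$ as in (A5.3), and let

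$$s\asymp n^{0.3},\qquad k=(p-1)s\asymp n^{0.54},\qquad t_0=n^{-0.02},\qquad \tau=n^{-0.26},\qquad B=n^{0.255},\qquad \kappa=3.$$

SCAD with parameter $3.7$ satisfies (B1)–(B5) (Loh and Wainwright, 2015). For it, $\pi(t)=\tau t$ on $[0,\tau n^{1/9}]$, and $\pi$ is constant beyond $3.7\tau n^{1/9}$.

Let $W$ be uniform on $\{\pm1\}^s$ and let $Z\sim N(0,I_k)$. Let $\zeta$ equal $\pm k^{1/2}$ with probability $1/(2k)$ each, and zero otherwise. Take these three independent. With $\iota=k^{-1/2}(1,\dots,1)'$, put

$$y=(I-\iota\iota')Z+\zeta\iota,\qquad G=(W',\ y'+W_1\iota')'.$$

Scores beyond level $s$ are independent Gaussians with summable variances, and play no role.

Each coordinate of $G$ is a Gaussian of variance at most one plus a term bounded by two. Since $\operatorname{cov}(y)=I$, the covariance of $G$ has eigenvalues bounded away from zero and infinity. This gives (A3) and the first part of (A2.1).

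With $\omega=1+1/k$, we have $w_l'F=W_1(k\omega)^{-1/2}$ and $u_{\cdot l}=-\omega^{-1/2}y_l$, so $\rho=1$. Since $\delta=\delta^*=\pm t_0$, the value $b''(\delta^*)$ is constant. Conditions (A1) and (A2) follow. Conditions (A4) and (A5) follow by comparing exponents, since $e^{cM}=n^{o(1)}$.

**Step 2: the local minimizer.** In this proof, regard $Q$ as a function of the unstandardized parameter. Consider $\psi=(0,0,t_0\iota)$, listing the intercept, block 1 and the remaining blocks. Its linear predictor is $\delta+t_0\zeta$.

Write a perturbation as $d=(\alpha,a,t\iota+v)$, with $v\perp\iota$ and $\|d\|_2\le r:=n^{-0.17}$. The point $\psi+d$ has $\ell_1$ norm $O(n^{0.25})$, so it is strictly feasible. Its blocks $j\ge2$ have norm of order $\chi:=t_0(s/k)^{1/2}\asymp n^{-0.14}$. Since $r=o(\tau n^{1/9})$ and $\tau n^{1/9}=o(\chi)$, the penalty increases by at least $c\tau\|a\|_2$.

The linear predictor changes by $\bar z'\bar d+t\zeta$, where

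$$\bar z=(1,W',Z')',\qquad \bar d=(\alpha,\ a+t(1,0,\dots,0)',\ v).$$

Here $\|\bar d\|_2\le2\|d\|_2$ and $\|d\|_2\le2(\|\bar d\|_2+\|a\|_2)$. The functions $f_i$ of Appendix C.3 are now 1-Lipschitz. So the change in loss differs from $P_nf(\bar z'\bar d)$ by at most

$$P_n\big[(2|\bar z'\bar d|+|t\zeta|)1\{\zeta\ne0\}\big]=O_P(k^{-1/2})\|d\|_2 .$$

The vector $\bar z$ is isotropic and sub-Gaussian, of dimension $O(k)$. Applying (T2) and (T3) to it gives, uniformly in $\bar d$,

$$P_n|\bar z'\bar d|\ge c\|\bar d\|_2-O_P(Ln^{-1/2})\|\bar d\|_1\ge c\|\bar d\|_2/2 .$$

Moreover, $f_i(t)\ge-\epsilon_it+ct^2/(1+|t|)$ and $\|P_n\bar z\epsilon\|_2=O_P\{(k/n)^{1/2}\}$. Use Jensen's inequality and $k^{-1/2}=o(\tau)$, and absorb the terms linear in $\|\bar d\|_2$ by completing the square. Uniformly in $d$, this yields

$$Q(\psi+d)-Q(\psi)\ge c(\|\bar d\|_2^2+\tau\|a\|_2)-O_P(k/n).$$

On the sphere $\|d\|_2=r$, the first term is at least $c\min(r^2,\tau r)=cn^{-0.43}$, whereas $k/n\asymp n^{-0.46}$. A minimizer over the ball is therefore interior, and is a local minimizer of (2.1). Use it as the estimator.

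**Step 3: failure of coverage.** Put $U=s^{-1/2}\sum_{l\le s}y_l$. Then $\mathbb EU^2=1$ and $\mathbb EU^4=O(s^2/k)=O(n^{0.06})$.

The linear predictor in $\hat T$ has block 2 set to its true value, zero. It equals $\delta+t_0\zeta-\chi U$ plus a remainder. By (C.1), the remainder has empirical norm at most

$$Cr\{1+(\nu k)^{1/2}\}+t_0s/k=n^{-0.15+o(1)}=o(\chi).$$

Dropping $t_0\zeta$ changes the fitted mean by $O_P(k^{-1/2})=o_P(\chi)$ in empirical norm. By Taylor expansion, the residual in $\hat T$ is therefore $\epsilon+b''(t_0)\chi U$, up to $o_P(\chi)$ in that norm. The residual is also bounded by one.

By Lemma 2, $s^{-1/2}\sum_l\hat u_{\cdot l}$ equals $-\omega^{-1/2}U$ up to $O(s^{1/2}\nu)=o(\chi)$ in empirical norm. Since $P_nU\epsilon=O_P(n^{-1/2})$ and $P_nU^2\to1$ in probability,

$$(ns)^{-1/2}\sum_{l\le s}\hat T_l=-\chi/4+o_P(\chi).$$

Hence $\|\hat T\|_\infty\ge(n/s)^{1/2}\chi/5\asymp n^{0.21}$.

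On the other hand, each coordinate of $\hat T_e$ is conditionally centered Gaussian, with variance at most $\|\hat u_{\cdot l}\|_n^2\le C$. Thus $c_B(\alpha)=O(\log^{1/2}n)$. ∎
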